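# Exact modified equations for the invariant measure of a class of SDE integrators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified equations of Abdulle, Vilmart and Zygalakis raise the order of a stochastic integrator for the invariant measure to any finite value. We show that, for a class of methods, the remaining error can be removed. We treat smooth SDEs on the torus with a smooth positive invariant density, and Runge–Kutta type methods whose output is a deterministic function of the last stage. Either the weight of that stage is dominant, or the noise is elliptic and asymptotically Gaussian and the weights satisfy a non-resonance condition. For small stepsizes, the formal modified drift is then the asymptotic expansion of a true drift with which the method preserves the invariant measure exactly. No analyticity is needed. For the Euler–Maruyama method with additive isotropic Gaussian noise this fails in general, and we determine the best exponential rate that a change of drift can achieve. For Brownian dynamics in $\mathbb R^d$ with a smooth potential, finite second moment and finite Fisher information, the $\theta$-method has an exact modified potential at every stepsize if $1/2\le\theta\le1$, and the threshold $1/2$ is sharp.

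**Keywords:** stochastic differential equations, invariant measure, modified differential equations, backward error analysis, optimal transport.

**AMS subject classification:** 65C30, 60H35, 37M25, 49Q22

## 1 Introduction

We study discretizations of the Itô stochastic differential equation (SDE)
$$dX(t)=f(X(t))\,dt+g(X(t))\,dW(t),\tag{1}$$
posed on the torus $\mathbb T^d$ or, in Section 4, on $\mathbb R^d$. The coefficients are smooth, $W$ is an $m$-dimensional Wiener process, and (1) has an invariant probability measure $\mu$ with density $\rho$. A one-step method with stepsize $h$ generates a Markov chain $(X_n)$. We call the method ergodic if this chain has a unique invariant law and its time averages converge almost surely, from every starting point, to averages under that law. Its error for the invariant measure is then
$$e(\phi,h)=\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\phi(X_j)-\int\phi\,d\mu .$$

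Expansions of $e(\phi,h)$ in powers of $h$ go back to Talay and Tubaro [21], and were obtained by backward error analysis in [9, 15]. On this basis, Abdulle, Vilmart and Zygalakis [1] proved two theorems. The first gives conditions under which $e(\phi,h)=O(h^r)$, whatever the weak order of the method. The second constructs vector fields $f_1,f_2,\dots$ such that a given method satisfies these conditions when it is run with the drift
$$F_h^r=f+hf_1+\dots+h^{r-1}f_{r-1}.\tag{2}$$
The order conditions have since been combined with postprocessing [23], organized with exotic B-series [17, 5], and carried over to Riemannian manifolds [7]. Closest to our subject, Bronasco and Laurent [6] express the whole series $f+hf_1+h^2f_2+\cdots$ for Brownian dynamics as an exotic B-series, with which the method is exact in the sense of formal power series.

These results do not say whether an actual vector field makes the method exact. Such a field is computed in [1, Sect. 5.1] for the scalar linear equation. For nonlinear ODEs, modified equations usually diverge, and the classical theory gives an exponentially small remainder under analyticity assumptions [12, Chap. IX]. The bias of a stochastic method can be removed by a Metropolis test (see for instance [10]), but this changes the method. Exact preservation by series methods is raised as a question in [16]. Here we keep the method fixed and allow its drift to depend nonlocally on the data.

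We prove three results.

Firstly, on the torus with $\rho$ smooth and positive, we strengthen both theorems of [1] for the Runge–Kutta type methods described in Assumptions 2.2 and 3.1. The conditions of order $r$ hold *if and only if* a change of the drift of size $O(h^r)$ makes $\mu$ exactly invariant for small $h$ (Theorem 3.5). The series (2) is the asymptotic expansion of such an exact drift (Theorem 3.6). In the elliptic Gaussian case we also prove ergodicity, so that the error $O(h^r)$ of [1] becomes
$$e(\phi,h)=0 .$$
This applies to the stochastic $\theta$-method for every $\theta\in(0,1]$, including non-reversible equations with multiplicative noise. Degenerate or discrete noise is allowed when the last weight is dominant. In that case ergodicity remains a hypothesis, as it is in [1].

Secondly, some restriction on the method is unavoidable. For the Gaussian Euler–Maruyama method on the torus with $g=\sigma I$, let $E(h)$ be the infimum over all drifts of the total variation error of the invariant law. We show that $\limsup_{h\to0}h\log E(h)=-2a_*^2/\sigma^2$, where $a_*$ is the radius of analyticity of $\rho$ (Theorem 3.7).

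Thirdly, we consider Brownian dynamics in $\mathbb R^d$ with a smooth potential $V$ such that $x,\nabla V\in L^2(\mu)$. The Gaussian $\theta$-method has an exact modified potential for every $h>0$ if $\theta\in[1/2,1]$, and for $\theta>1/2$ its gradient tends to $\nabla V$ in $L^2(\mu)$ (Theorem 4.2). If $\theta<1/2$ and $V$ is superquadratic, no exact drift exists (Theorem 4.3).

The case $\theta=1$ is simple. The method then adds noise and applies a map, so exactness asks for a transport between two *given* measures, and the constructions of Moser [20], Brenier [4] or Kim and Milman [14] apply. In general the unknown drift acts both before and after the noise, and the equation is nonlocal and nonlinear. To solve it we use the classical device of boundedness in a high norm and contraction in a low norm [18], together with a parametrix in the style of semiclassical analysis [25]. Our lower bounds start from the view of an Euler step as a map followed by the heat flow, which Wibisono [24] used to explain its bias.

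Section 2 fixes the setting. Section 3 contains the main results on the torus, and Section 4 treats $\mathbb R^d$. Examples are given in Section 5, and three technical proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Setting

Functions on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ are identified with periodic functions on $\mathbb R^d$. We write $\|\cdot\|_n$ for the norm of $C^n$, which is a Hölder space if $n$ is not an integer. The letter $\ell$ always denotes a non-integer larger than $2$. For $\ell=k+\alpha$ with $0<\alpha<1$, let $|w|_\ell$ be the largest $\alpha$-Hölder seminorm of the derivatives of $w$ of order $k$. It is equivalent to $\|\Pi w\|_\ell$, where $\Pi w$ is $w$ minus its Lebesgue mean. The image of a measure or a density under a map $Z$ is denoted by $Z_\#$.

**Assumption 2.1.** *The functions $f,g$ are $C^\infty$ on $\mathbb T^d$, and (1) has an invariant probability measure $\mu$ with a positive $C^\infty$ density $\rho$.*

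Thus $\mathcal L^*\rho=0$, where $\mathcal L=f\cdot\nabla+\frac12gg^T:\nabla^2$ and the star denotes the adjoint in $L^2(dx)$. We consider methods which, applied with a drift $F$, read
$$\begin{aligned}Y_i&=X_n+h\sum_{j=1}^sa_{ij}F(Y_j)+\sqrt h\,\Gamma_i(Y_1,\dots,Y_s,\sqrt h,\xi_n),\qquad i=1,\dots,s,\\X_{n+1}&=Y_s+h\gamma F(Y_s).\end{aligned}\tag{3}$$
The $\xi_n$ are independent copies of a random vector $\xi\in\mathbb R^q$, whose law may depend on $h$. The noise terms $\Gamma_i$ are smooth on $(\mathbb T^d)^s\times[0,1]\times\mathbb R^q$ and do not depend on $F$. The *weights* of the method are
$$b_j=a_{sj}\quad(j<s),\qquad b_s=a_{ss}+\gamma .$$
A Runge–Kutta method can always be written in this form by appending its output as a last stage. That stage then has weight $b_s=0$, which Assumption 3.1 will exclude.

**Assumption 2.2.** *The weights satisfy $\sum_jb_j=1$, and the following hold as $h\to0$.*

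1. *$\sqrt h\,\|\Gamma_i(\cdot,\sqrt h,\xi)\|_0\to0$ in probability. For each $k$, $\sqrt h\,\|\partial_Y\Gamma_i(\cdot,\sqrt h,\xi)\|_k\to0$ uniformly for $\xi$ in the support of its law.*
2. *For each drift $F_h=f+hf_1+\dots+h^kf_k$ with smooth coefficients and each smooth $\phi$, there is an asymptotic expansion, uniform in $x$,*
$$\mathbb E(\phi(X_1)\mid X_0=x)\sim\phi(x)+hA_0\phi(x)+h^2A_1\phi(x)+\cdots,\tag{4}$$
*where the $A_j$ are differential operators with smooth coefficients and $A_0=\mathcal L$.*

**Example 2.3.** The stochastic $\theta$-method
$$X_{n+1}=X_n+h(1-\theta)F(X_n)+h\theta F(X_{n+1})+\sqrt h\,g(X_n)\xi_n\tag{5}$$
has the form (3) with $Y_1=X_n$, $Y_2=X_{n+1}$, $\gamma=0$ and $(b_1,b_2)=(1-\theta,\theta)$. Assumption 2.2 holds if $\xi$ has a fixed bounded symmetric law with identity covariance, or if $\xi$ is standard Gaussian and $g$ is constant. Gaussian increments with non-constant $g$ are treated in Proposition 5.1.

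Below we consider drifts with $\|F\|_{\ell+1}\le B$, and "$h$ small" may depend on $\ell$ and $B$. The symbol $\varepsilon$ denotes any deterministic quantity with $h\le\varepsilon\to0$ as $h\to0$, depending on $\ell,B$ but not on $F$. We put
$$\omega=\varepsilon+\min\big(1,\sqrt h\max_i\|\Gamma_i(\cdot,\sqrt h,\xi)\|_0\big),$$
so that $\omega$ is bounded and $\mathbb E\omega\to0$. For fixed $\xi$, the stages $Y_i$ are regarded as functions of the starting point.

**Lemma 2.4.** *Under Assumption 2.2, let $\|F\|_{\ell+1}\le B$ and let $h$ be small. For all $\xi$ in the support of its law, the stages are uniquely defined and are $C^{\ell+1}$ diffeomorphisms of $\mathbb T^d$. If $Z$ is one of the maps $Y_j$, $Y_s^{-1}$ or $Z_j:=Y_j\circ Y_s^{-1}$, then*
$$\|Z'-I\|_\ell\le\varepsilon,\qquad\|u\circ Z-u\|_\ell\le C_u\,\omega\quad\text{for each }u\in C^\infty(\mathbb T^d).$$

*Proof.* The right-hand side of the stage equations has a Jacobian $G$ with respect to $Y=(Y_1,\dots,Y_s)$ satisfying $\|G\|_\ell\le\varepsilon$. It is therefore a contraction, and the implicit function theorem gives $Y'=(I-G(Y))^{-1}(I,\dots,I)^T$. Induction on the order of differentiation yields the first bound for $Y_j$. The inverse function theorem and the chain rule give it for $Y_s^{-1}$ and $Z_j$. Finally, $\|u\circ Z-u\|_\ell$ is bounded by $C_u$ and, by the mean value formula, also by $C_u\|Z-\mathrm{id}\|_\ell$. This gives the second bound. $\square$

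### 2.2 Order conditions and formal modified equations

The conditions of order $r$ in [1] are
$$A_j^*\rho=0,\qquad j=1,\dots,r-1.\tag{6}$$
By [1, Thm. 3.2], they imply $e(\phi,h)=O(h^r)$ if the method is ergodic and the SDE is hypoelliptic and mixes exponentially in every $C^k$ norm. We shall only use the algebraic part of [1, Thm. 3.5].

**Lemma 2.5** ([1]). *Under Assumptions 2.1 and 2.2 there are smooth vector fields $f_1,f_2,\dots$ such that, for each $r\geq1$, the method with the drift $F_h^r$ in (2) satisfies (6).*

Indeed, adding $h^jf_j$ to the drift leaves $A_0,\dots,A_{j-1}$ unchanged and adds $f_j\cdot\nabla$ to $A_j$. Since $A_j1=0$, the function $A_j^*\rho$ has mean zero, so it can be written as $\operatorname{div}(\rho f_j)$.

## 3 Main results: exact preservation of the invariant measure

We write invariance as a nonlinear equation for the drift in Section 3.1 and solve it in Section 3.2. Section 3.3 is devoted to the Euler–Maruyama method.

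### 3.1 The invariance equation and its linearization

**Assumption 3.1.** *One of the following two conditions holds.*

**(A)** *(Dominant last stage.) $b_s>\sum_{j<s}|b_j|$.*

**(B)** *(Elliptic noise without resonance.) The matrix $gg^T$ is everywhere positive definite. The law of $\xi=(\xi^1,\dots,\xi^\nu)\in(\mathbb R^m)^\nu$ tends in total variation to the standard Gaussian law as $h\to0$. There are vectors $c_i\in\mathbb R^\nu$, with $|c_s|=1$, such that*
$$\Gamma_i(y,\dots,y,0,\xi)=g(y)\sum_lc_{il}\,\xi^l .$$
*Moreover $b_s\ne0$, we have $c_j\neq c_s$ whenever $j<s$ and $b_j\ne0$, and*
$$\chi(t):=\sum_{j=1}^sb_j\,e^{-t|c_j-c_s|^2}\ne0\qquad\text{for all }t\geq0.\tag{7}$$

Condition (7) involves only the coefficients of the method. It is automatic for nonnegative weights.

Let $D_F=\mathrm{id}+h\gamma F$, and let $\rho^+$ be the density of $X_1$ when $X_0\sim\mu$. Define the residual
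$$R(F)=\mathbb E\,(Y_s)_\#\rho-(\rho\circ D_F)\det D_F'=\big((\rho^+-\rho)\circ D_F\big)\det D_F' .\tag{8}$$
It has mean zero, and it vanishes exactly when $\mu$ is invariant. The first lemma turns the order conditions into a bound in strong norms.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, suppose that (6) holds for a drift $F_h=f+hf_1+\dots+h^kf_k$ with smooth coefficients. Then $\|R(F_h)\|_\ell=O(h^{r+1})$ for every $\ell$.*

*Proof.* Put $u_h=\rho^+-\rho-h^{r+1}A_r^*\rho$. By Lemma 2.4, $u_h$ stays bounded in every $C^n$ as $h\to0$. By (4) and (6), $\int\phi\,u_h\,dx=O(h^{r+2})$ for each smooth $\phi$. The uniform boundedness principle in the Fréchet space $C^\infty(\mathbb T^d)$ gives an integer $L$ with $|\int\phi\,u_h\,dx|\le Ch^{r+2}\|\phi\|_L$. The Fourier coefficients of $u_h$ therefore satisfy, for $\eta\in\mathbb Z^d$,
$$|\hat u_h(\eta)|\le Ch^{r+2}(1+|\eta|)^L,\qquad|\hat u_h(\eta)|\le C_n(1+|\eta|)^{-n}.$$
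A weighted geometric mean of the two bounds gives $|\hat u_h(\eta)|\le C_nh^{r+1}(1+|\eta|)^{L-n/(r+2)}$. Taking $n$ large, we obtain $\|u_h\|_\ell=O(h^{r+1})$, and (8) concludes the proof. $\square$

To leading order, a change $v$ of the drift acts on $R$ through the scalar $\operatorname{div}(\rho v)$ and the operator
$$M_Fw=\sum_{j=1}^sb_j\,\mathbb E\,(w\circ Z_j)=b_sw+\sum_{j<s}b_j\,\mathbb E\,(w\circ Z_j).$$
The next two lemmas are proved in the Appendix.

**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, let $\|F\|_{\ell+1}\le B$, $\|\tilde F\|_{\ell+3}\le B$ and $v=F-\tilde F$. For small $h$,*
$$\big\|R(F)-R(\tilde F)+hM_F\operatorname{div}(\rho v)\big\|_\ell\le\varepsilon h\,\|v\|_{\ell+1}.$$

**Lemma 3.4.** *Under Assumptions 2.1, 2.2 and 3.1, there are $\kappa<1$ and linear operators $N=N_h$, independent of $F$ and $\ell$, with the following properties for all $\ell,B$ and small $h$. The operator $N$ is bounded on $C^\ell$ uniformly in $h$. The function $Nw$ is constant only if $w$ is constant. If $\|F\|_{\ell+1}\le B$, then*
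$$|w-NM_Fw|_\ell\le\kappa\,|w|_\ell\qquad\text{for all }w\in C^\ell .$$
*Under (B), moreover, the transition laws of the method with drift $F$ from two points at distance at most $\sqrt h$ are not mutually singular.*

The recursion behind Lemma 2.5 treats $M_F$ as the identity, which is accurate only at frequencies well below $h^{-1/2}$. The operator $N$ approximately inverts $M_F$ at all frequencies, and this is what makes the iteration below converge.

### 3.2 Exact modified equations

Our first theorem characterizes the order conditions. The case $F_h=f$ corresponds to [1, Thm. 3.2].

**Theorem 3.5.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold. Let $F_h=f+hf_1+\dots+h^kf_k$ have smooth coefficients, and fix $r\geq1$ and $\ell$. The following are equivalent.*

1. *The method (3) with drift $F_h$ satisfies (6).*
2. *For all small $h$ there is a drift $f_h\in C^\ell$, with $\|f_h-F_h\|_\ell=O(h^r)$, for which $\mu$ is an invariant measure of (3).*

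*Under (B), the method with drift $f_h$ is ergodic for small $h$, and $e(\phi,h)=0$ for all continuous $\phi$. Under (A), $e(\phi,h)=0$ whenever this method is ergodic.*

*Proof.* Assume (2). Since the stage equations are contractions, the values of $X_1$ computed with $f_h$ and with $F_h$ differ by at most $Ch\|f_h-F_h\|_0=O(h^{r+1})$. Hence one step with drift $F_h$ from $X_0\sim\mu$ changes the mean of a smooth $\phi$ by $O(h^{r+1})$. By (4), this is (6).

Assume (1). For $w$ of mean zero, set $Jw=\rho^{-1}\nabla\Delta^{-1}w$. Then $\operatorname{div}(\rho Jw)=w$, and the Schauder estimates give $\|Jw\|_{\ell+1}\le C|w|_\ell$. On functions of mean zero, define
$$\mathcal Tw=w+h^{-1}\Pi N\,R(F_h+Jw).\tag{9}$$
With $F=F_h+Jw$ and $u=w-\tilde w$, we have
$$\mathcal Tw-\mathcal T\tilde w=\Pi(u-NM_Fu)+h^{-1}\Pi N\big(R(F)-R(F-Ju)+hM_Fu\big).$$
Fix $\kappa'\in(\kappa,1)$. For any $\ell$ and $B'$, Lemmas 3.3 and 3.4 show that for small $h$
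$$|\mathcal Tw-\mathcal T\tilde w|_\ell\le\kappa'|w-\tilde w|_\ell\qquad\text{if }|w|_\ell\le B',\ |\tilde w|_{\ell+2}\le B'.\tag{10}$$

By Lemma 3.2, $|\mathcal T0|_{\ell+2}\le C_0h^r$. Let $\mathcal B$ be the set of functions of mean zero with $|w|_{\ell+2}\le C_0h^r/(1-\kappa')$. Estimate (10), with $\ell+2$ in place of $\ell$ and with $\tilde w=0$, shows that $\mathcal T$ maps $\mathcal B$ into itself. Estimate (10) at level $\ell$ shows that $\mathcal T$ is a contraction of $\mathcal B$ for $|\cdot|_\ell$. The set $\mathcal B$ is complete for this norm, because bounds in Hölder norms pass to uniform limits. Hence $\mathcal T$ has a fixed point $w\in\mathcal B$.

Put $f_h=F_h+Jw$, so that $\|f_h-F_h\|_\ell=O(h^r)$. By (9), $NR(f_h)$ is constant. By Lemma 3.4, $R(f_h)$ is constant, and since it has mean zero it vanishes. This proves (2).

It remains to prove ergodicity under (B). The last assertion of Lemma 3.4 applies to $f_h$, since its proof uses only a bound on $\|F\|_1$. Let $P$ be the transition kernel, and let $\pi\neq\pi'$ be extremal invariant laws. They are mutually singular, so there is a set $U$ with $P(x,U)=1$ for $\pi$-almost all $x$ and $P(x',U)=0$ for $\pi'$-almost all $x'$. Their supports are therefore at distance at least $\sqrt h$.

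It follows that there are finitely many extremal invariant laws. Their supports cover $\mathbb T^d$, because $\mu$ is a mixture of them and has full support. As $\mathbb T^d$ is connected, there is only one. A Feller chain on a compact space with a unique invariant law satisfies the strong law for continuous functions from every starting point [3]. $\square$

We can now remove the remainder in [1, Thm. 3.5].

**Theorem 3.6.** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold, and let $f_1,f_2,\dots$ be any sequence as in Lemma 2.5. There are $h_0>0$ and drifts $f_h$, $0<h\le h_0$, such that the method (3) applied to*
$$dX=f_h(X)\,dt+g(X)\,dW$$
*leaves $\mu$ exactly invariant. For all $k,r\geq1$, the field $f_h$ is $C^k$ for small $h$, and*
$$\|f_h-(f+hf_1+\dots+h^{r-1}f_{r-1})\|_k=O(h^r).$$
*Under (B) this method is ergodic. Whenever it is ergodic, $e(\phi,h)=0$ for all continuous $\phi$.*

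*Proof.* For $n\geq2$, apply Theorem 3.5 to $F_h^n$ with $r=n$ and $\ell=n+\frac12$, and call the resulting drift $f_h^{(n)}$. Choose $h_n\le1$ decreasing to $0$ such that for $h\le h_n$ the conclusions of that theorem hold and
$$\|f_h^{(n)}-F_h^n\|_n\le h^{n-1},\qquad h\sum_{j<n}\|f_j\|_n\le1 .$$
Set $f_h=f_h^{(n)}$ for $h_{n+1}<h\le h_n$. If $n>\max(k,r)$, then
$$\|f_h-F_h^r\|_k\le h^{n-1}+h^r\|f_r\|_k+h^{r+1}\sum_{j<n}\|f_j\|_n\le(2+\|f_r\|_k)\,h^r.\qquad\square$$

The construction is effective, since the iterates of (9) converge geometrically. Each iterate requires the solution of a Poisson equation, however, and we make no claim about cost in high dimension.

### 3.3 The optimal error of the Euler–Maruyama method

Let $g=\sigma I$ with $\sigma>0$, and consider
$$X_{n+1}=X_n+hF(X_n)+\sigma\sqrt h\,\xi_n,\qquad\xi_n\sim\mathcal N(0,I).\tag{11}$$
Here $b_s=0$. For any Borel drift $F$, the transition density on $\mathbb T^d$ is bounded below, so the chain has a unique invariant law $\mu_h^F$. With $\hat\rho(\eta)=\int e^{-i\eta\cdot x}\rho(x)\,dx$, put
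$$E(h)=\inf_F\|\mu_h^F-\mu\|_{TV},\qquad a_*=\liminf_{|\eta|\to\infty}\frac{-\log|\hat\rho(\eta)|}{|\eta|}\in[0,\infty].$$
The number $a_*$ is the radius of the largest tube $\{|\operatorname{Im}z|<a_*\}$ to which $\rho$ extends holomorphically.

**Theorem 3.7.** *Under Assumption 2.1 with $g=\sigma I$, the method (11) satisfies*
$$\limsup_{h\to0}\,h\log E(h)=-\frac{2a_*^2}{\sigma^2}.$$
*If $a_*<\infty$, then $E(h)>0$ for every $h>0$. If $0<a<a_*$, $r\geq1$ and $F_h^r$ is as in Lemma 2.5, then for small $h$ there are smooth drifts $f_h$ with $\|f_h-F_h^r\|_n=O(h^r)$ for every $n$ and*
$$\|\mu_h^{f_h}-\mu\|_{TV}\le Ce^{-2a^2/(\sigma^2h)}.$$

*Proof.* Set $t=\sigma^2h/2$ and $H=e^{t\Delta}$. One step of (11) maps a law $\pi$ to $H(\mathrm{id}+hF)_\#\pi$. The Fourier coefficients of $\mu_h^F$ are therefore bounded by $e^{-t|\eta|^2}$, and
$$E(h)\geq|\hat\rho(\eta)|-e^{-t|\eta|^2}\qquad\text{for all }\eta\in\mathbb Z^d.\tag{12}$$
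If $a>a_*$, infinitely many $\eta$ satisfy $|\hat\rho(\eta)|\geq2e^{-a|\eta|}$. Thus $E(h)>0$ for all $h$. For the stepsizes given by $t=a/|\eta|$, (12) yields $E(h)\geq e^{-a^2/t}$. This proves the lower bound.

The upper bound is trivial if $a_*=0$, and otherwise it follows from the last assertion. Let $0<a<a_*$. We invert the heat flow with a spectral cutoff:
$$p_h(x)=(2\pi)^{-d}\sum_{|\eta|\le a/t}e^{t|\eta|^2}\hat\rho(\eta)e^{i\eta\cdot x},\qquad\rho_h=Hp_h .$$
In this sum $e^{t|\eta|^2}\le e^{a|\eta|}$, and $e^{a|\eta|}\hat\rho(\eta)$ decays exponentially. Hence, for every $n$,
$$\|p_h\|_n\le C_n,\qquad\|\rho_h-\rho\|_n\le C_ne^{-a^2/t}.$$

Let $\Psi=\mathrm{id}+hF_h^r$, $q_h=\Psi_\#\rho_h$ and $u=q_h-p_h$. The function $u$ has mean zero and is bounded in every $C^n$. By Lemma 3.2,
$$Hu=R(F_h^r)+(H\Psi_\#-I)(\rho_h-\rho)=O(h^{r+1})\quad\text{in every }C^n.$$
If $t|\eta|^2\le1$, then $|\hat u(\eta)|\le e\,|\widehat{Hu}(\eta)|$. If $t|\eta|^2>1$, then $|\hat u(\eta)|\le C_n|\eta|^{-n-2r-2}\le C_nt^{r+1}|\eta|^{-n}$. Therefore $u=O(h^{r+1})$ in every $C^n$. In particular $\rho_h$, $q_h$ and $p_h$ tend uniformly to $\rho$, so they are positive probability densities for small $h$.

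Following Moser [20], let $\Phi$ be the flow from $\tau=0$ to $\tau=1$ of the vector field
$$v_\tau=\frac{\nabla\Delta^{-1}u}{q_h-\tau u}.$$
Since $\partial_\tau(q_h-\tau u)+\operatorname{div}((q_h-\tau u)v_\tau)=0$, we have $\Phi_\#q_h=p_h$. Also $\Phi-\mathrm{id}=O(h^{r+1})$ in every $C^n$. Define $f_h$ by $\mathrm{id}+hf_h=\Phi\circ\Psi$. Then $\|f_h-F_h^r\|_n=O(h^r)$, and
$$H(\mathrm{id}+hf_h)_\#\rho_h=Hp_h=\rho_h.$$
So $\rho_h$ is the density of $\mu_h^{f_h}$, which proves the last assertion. $\square$

**Remark 3.8.** The obstruction comes from the Gaussian increments. Suppose instead that the coordinates of $\xi$ are independent and take the values $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Then $H$ becomes the Fourier multiplier $\prod_j\big(\frac23+\frac13\cos(\sigma\sqrt{3h}\,\eta_j)\big)$, which lies in $[3^{-d},1]$. The construction above applies with $p_h=H^{-1}\rho$ and no cutoff. It makes $\mu$ exactly invariant for every smooth positive $\rho$ and small $h$.

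## 4 Extension to $\mathbb R^d$

We now consider the Brownian dynamics
$$dX=-\nabla V(X)\,dt+\sigma\,dW\tag{13}$$
in $\mathbb R^d$, and the $\theta$-method (5) with $g=\sigma I$ and standard Gaussian increments. The modified equations of arbitrary order in [1, Thm. 4.10] require a dissipative drift with bounded derivatives, and their ergodicity is assumed. We only need the following.

**Assumption 4.1.** *The potential $V$ is $C^\infty$, the measure $\mu$ with density $\rho\propto e^{-2V/\sigma^2}$ is a probability measure, and $\int(|x|^2+|\nabla V|^2)\,d\mu<\infty$.*

### 4.1 Basic tools

In this section $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $W_2$ is the quadratic Wasserstein distance. A *convex gradient* is the almost everywhere defined gradient of a convex function on $\mathbb R^d$. We use three facts.

**(T1)** For each probability measure $\beta$ there is a convex gradient $S$, unique almost everywhere, with $S_\#\mu=\beta$. If $\beta$ has a finite second moment, then $\|S-\mathrm{id}\|=W_2(\mu,\beta)$. See [4, 19].

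**(T2)** If $\beta$ has a smooth positive density on $\mathbb R^d$, then $S$ is a $C^\infty$ diffeomorphism of $\mathbb R^d$. See [8, Cor. 5]; the case $d=1$ is elementary.

**(T3)** A sequence of convex gradients that is bounded in $L^1(\mu)$ has a subsequence converging almost everywhere to a convex gradient. Indeed, after subtracting constants, the potentials are bounded in $L^1$ on every ball, by the Poincaré inequality. Being convex, they are locally equi-Lipschitz. A subsequence converges locally uniformly, and its gradients then converge almost everywhere.

### 4.2 Exact modified potentials for the $\theta$-method

Let $X\sim\mu$ and $\xi\sim\mathcal N(0,I)$ be independent. If the $\theta$-method with drift $F$ preserves $\mu$, then
$$X-\theta hF(X)\ \overset{\text{law}}{=}\ X+(1-\theta)hF(X)+\sigma\sqrt h\,\xi .\tag{14}$$
The converse holds if $\mathrm{id}-\theta hF$ is a diffeomorphism.

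**Theorem 4.2.** *Suppose that Assumption 4.1 holds, and let $\theta\in[\frac12,1]$. For every $h>0$ there is $V_h\in C^\infty(\mathbb R^d)$ such that the $\theta$-method with drift $-\nabla V_h$ is uniquely solvable, leaves $\mu$ invariant, and satisfies $e(\phi,h)=0$ almost surely for every starting point and every $\phi\in L^1(\mu)$. If $\theta>\frac12$, then in addition $\|\nabla V_h-\nabla V\|\to0$ as $h\to0$.*

*Proof.* Put $S=\mathrm{id}-\theta hF$ and $\kappa=(1-\theta)/\theta$. Then (14) reads $S_\#\mu=\beta_S$, where $\beta_S$ is the law of
$$X-\kappa(S(X)-X)+\sigma\sqrt h\,\xi.$$

*Step 1: existence for $\theta>\frac12$.* Here $\kappa<1$. Let $\mathcal K$ be the set of convex gradients with $\|S-\mathrm{id}\|\le\sigma\sqrt{hd}/(1-\kappa)$. It is nonempty and convex. It is compact in $L^1(\mu)$, by (T3), uniform integrability and Fatou's lemma.

For $S\in\mathcal K$, let $\Lambda S$ be the convex gradient that sends $\mu$ to $\beta_S$. By (T1),
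$$\|\Lambda S-\mathrm{id}\|=W_2(\mu,\beta_S)\le\kappa\|S-\mathrm{id}\|+\sigma\sqrt{hd},$$
so $\Lambda$ maps $\mathcal K$ into itself. If $S_n\to S$ in $\mathcal K$, then $\beta_{S_n}\to\beta_S$ weakly. Every limit point of $\Lambda S_n$ in $\mathcal K$ then sends $\mu$ to $\beta_S$, and equals $\Lambda S$ by uniqueness. Thus $\Lambda$ is continuous, and Schauder's theorem gives a fixed point $S=\nabla\varphi$.

*Step 2: regularity and ergodicity.* The law $\beta_S$ is a Gaussian convolution, so it has a smooth positive density. By (T2), $S$ is a smooth diffeomorphism. Set $V_h=(\varphi-|x|^2/2)/(\theta h)$, so that $F=-\nabla V_h$. The method is uniquely solvable, and it preserves $\mu$ by (14).

Each transition law is the image of a nondegenerate Gaussian law under $S^{-1}$, and is therefore equivalent to $\mu$. Hence $\mu$ is the only invariant law. Birkhoff's theorem gives convergence of the time averages for $\mu$-almost every starting point. Since the law of $X_1$ is absolutely continuous, the convergence holds for every starting point.

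*Step 3: the case $\theta=\frac12$.* Fix $h$, and translate so that $\mathbb EX=0$. We bound the solutions of Step 1 in $L^1(\mu)$, uniformly in $\theta>\frac12$. The first two moments of (14) give
$$\mathbb EF(X)=0,\qquad-2\,\mathbb E\,X\cdot F(X)+(2\theta-1)h\|F\|^2=\sigma^2d .$$
Hence $\mathbb ES(X)=0$ and $\mathbb E\,X\cdot S(X)\le C_1:=\mathbb E|X|^2+\sigma^2hd/2$.

The convex function $\psi(x)=\varphi(x)-\varphi(0)-S(0)\cdot x$ satisfies $0\le\psi\le x\cdot\nabla\psi$, and $\mathbb E\,X\cdot\nabla\psi(X)\le C_1$. A convex function is bounded at each point by its mean over the unit ball around that point. So $\sup_{|z|\le1}\psi(z)\le C_2$, with $C_2$ independent of $\theta$. Maximizing over $|z|\le1$ in the inequality $\psi(z)\geq\psi(x)+\nabla\psi(x)\cdot(z-x)$ gives
$$|\nabla\psi(x)|\le C_2+x\cdot\nabla\psi(x).$$
Since $S=\nabla\psi-\mathbb E\nabla\psi(X)$, we obtain $\mathbb E|S(X)|\le2(C_1+C_2)$.

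By (T3), the maps $S$ converge almost everywhere to a convex gradient along some sequence $\theta\downarrow\frac12$. The identity $S_\#\mu=\beta_S$ passes to the limit, and Step 2 applies to the limit.

*Step 4: convergence for $\theta>\frac12$.* Write $f=-\nabla V$ and $F=-\nabla V_h$. Since $\rho$ is integrable, (13) does not explode and has a stationary solution $X(t)$ with law $\mu$ [2, Sect. 3.2]. Put
$$\bar f=h^{-1}\int_0^hf(X(t))\,dt,\qquad\delta_h=\big(\mathbb E|\bar f-f(X(0))|^2\big)^{1/2}.$$
Approximating $f$ in $L^2(\mu)$ by bounded continuous functions shows that $\delta_h\to0$.

The variable $X(h)=X(0)+h\bar f+\sigma W(h)$ has law $\mu$, while $X(0)+(1-\theta)hF(X(0))+\sigma W(h)$ has law $\beta_S$. Since $\theta h\|F\|=W_2(\mu,\beta_S)$, this coupling gives
$$\theta\|F\|\le\|(1-\theta)F-f\|+\delta_h .\tag{15}$$
In particular $(2\theta-1)\|F\|\le\|f\|+\delta_h$, so $w=F-f$ stays bounded in $L^2(\mu)$.

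We test (14) against $\phi\in C_c^\infty(\mathbb R^d)$. Taylor's formula gives
$$\langle F,\nabla\phi\rangle=-\frac{\sigma^2}2\int\Delta\phi\,d\mu+O(h)=\langle f,\nabla\phi\rangle+O(h).$$
The field $f$ lies in the $L^2(\mu)$-closure of such gradients, as one sees by truncating the values of $V$ and then cutting off in space. Therefore $\langle w,f\rangle\to0$. Now (15) reads $\theta\|f+w\|\le\|(1-\theta)w-\theta f\|+\delta_h$. Squaring it gives $(2\theta-1)\|w\|^2\to0$. $\square$

The range of $\theta$ is the one in which the unmodified method is known to be ergodic at every stepsize for smooth strongly convex potentials [13]. It cannot be enlarged.

**Theorem 4.3.** *Let $\theta\in[0,\frac12)$, and suppose that $V$ is smooth with $V(x)/|x|^2\to\infty$ as $|x|\to\infty$. Then (14) has no Borel solution $F$, for any $h>0$.*

*Proof.* Suppose that (14) holds. Let $A,B,U,\zeta$ be the first coordinates of
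$$X-\theta hF(X),\qquad X+(1-\theta)hF(X),\qquad X/(1-\theta),\qquad\sigma\sqrt h\,\xi,$$
respectively. With $\tau=\theta/(1-\theta)<1$, we have $A=U-\tau B$, and $A$ has the law of $B+\zeta$. Moreover $\mathbb Ee^{cU^2}<\infty$ for all $c$.

Choose $\delta>0$ and $\lambda>1$ with $\tau\lambda<1-2\delta$. Then
$$\begin{aligned}\mathbb P(|B|>t)&\le\mathbb P(|A|>(1-\delta)t)+\mathbb P(|\zeta|>\delta t)\\&\le\mathbb P(|B|>\lambda t)+\mathbb P(|U|>\delta t)+\mathbb P(|\zeta|>\delta t).\end{aligned}$$
The last two terms are $O(e^{-ct^2})$ for some $c>0$. Summing over $t,\lambda t,\lambda^2t,\dots$ shows that $B$ has sub-Gaussian tails.

Define $v(Z)=\limsup_{|t|\to\infty}t^{-2}\log\mathbb Ee^{tZ}$. Then $0\le v(B)<\infty$ and $v(U)=0$. Independence gives $v(A)=v(B)+\sigma^2h/2$. On the other hand, Hölder's inequality applied to $A=U-\tau B$ gives $v(A)\le p\tau^2v(B)$ for every $p>1$. This is a contradiction when $p\tau^2\le1$. $\square$

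## 5 Examples of integrators with exact modified equations

### 5.1 The linear case

For $dX=-\lambda X\,dt+\sigma\,dW$ on $\mathbb R$, with $\lambda>0$, we look for a drift $F(x)=-\lambda_hx$. Equation (14) becomes $2\lambda_h+(2\theta-1)h\lambda_h^2=2\lambda$, with the solution
$$\lambda_h=\frac{2\lambda}{1+\sqrt{1+2(2\theta-1)h\lambda}}.$$
For $\theta=0$ this is formula (49) of [1]. It is real for all $h>0$ precisely when $\theta\geq\frac12$, which is the threshold found in Section 4.

### 5.2 The $\theta$-method on the torus

With the bounded increments of Example 2.3 and $\theta\in(\frac12,1]$, the method (5) satisfies (A) for every $g$, however degenerate. For elliptic equations, every $\theta\in(0,1]$ is allowed and the increments may be Gaussian. The proof of the next statement is given in the Appendix.

**Proposition 5.1.** *Suppose that Assumption 2.1 holds and that $gg^T$ is positive definite. For the method (5) with standard Gaussian increments and $\theta\in(0,1]$, the conclusions of Theorems 3.5 and 3.6 in case (B) hold, and the drifts $f_h$ can be chosen in $C^\infty(\mathbb T^d)$.*

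Together with Theorems 3.7, 4.2 and 4.3, this settles the question for the Gaussian $\theta$-method, $0\le\theta\le1$, applied to Brownian dynamics. On $\mathbb T^d$, an exact drift exists for all smooth potentials and small $h$ if and only if $\theta>0$. On $\mathbb R^d$, it exists for all potentials satisfying Assumption 4.1 if and only if $\theta\geq\frac12$.

### 5.3 Runge–Kutta methods for additive noise

Let $g=\sigma I$ on $\mathbb T^d$ and $\Gamma_i=c_i\sigma\xi$, with $\xi$ standard Gaussian and $c_s=1$. The Radau IIA, Lobatto IIIA and Lobatto IIIC methods, with $c_i=\sum_ja_{ij}$ and $\gamma=0$, have distinct nodes and positive weights $b_j=a_{sj}$. They satisfy (B) for any number of stages.

Implicitness is not required. The explicit method
$$\begin{aligned}Y_1&=X_n,\qquad Y_2=X_n+\tfrac h2F(Y_1),\qquad Y_3=X_n+\tfrac h2F(Y_2)+\sigma\sqrt h\,\xi_n,\\X_{n+1}&=Y_3+\tfrac h2F(Y_3)\end{aligned}$$
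has weak order two and satisfies (B) with $\chi(t)=(1+e^{-t})/2$. By Theorem 3.5, for small $h$ it samples $\mu$ exactly with a drift $f_h=f+O(h^2)$.

## 6 Conclusion

On the torus, for methods satisfying Assumptions 2.2 and 3.1, the modified equations of [1] are asymptotic expansions of exact ones, and the order conditions measure the distance from the given drift to an exact one. For the Gaussian Euler–Maruyama method with $g=\sigma I$, the best attainable error is governed by the analyticity of the invariant density.

Several cases are not decided here. We do not treat methods such as those of Heun or the implicit midpoint rule, whose output is not a deterministic function of a weighted stage, nor methods for which $\chi$ has a zero. In $\mathbb R^d$ we have not proved an asymptotic expansion of $V_h$, nor its convergence at $\theta=\frac12$.

## 7 Appendix

This appendix contains the proofs of Lemmas 3.3 and 3.4 and of Proposition 5.1.

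*Proof of Lemma 3.3.* We write $O_\ell(c)$ for a function whose $C^\ell$ norm is at most $Cc$, and we set $\varrho=h\|v\|_{\ell+1}$, so that $\varrho\le Ch$. We use that $C^\ell$ is an algebra, and that $\|u\circ Z\|_\ell\le C\|u\|_\ell$ when $Z'$ is bounded in $C^{\ell-1}$. Fix $\xi$, and let $Y_i$ and $\tilde Y_i$ be the stages for $F$ and $\tilde F$.

The differences $\delta_i=Y_i-\tilde Y_i$ satisfy $\delta_i=h\sum_ja_{ij}\,v\circ Y_j+\sum_jG_{ij}\delta_j$, where
$$G_{ij}=\int_0^1\Big(ha_{ij}\tilde F'(\tilde Y_j+\tau\delta_j)+\sqrt h\,\partial_{Y_j}\Gamma_i(\tilde Y+\tau\delta,\sqrt h,\xi)\Big)d\tau=O_{\ell+1}(\varepsilon).$$
Hence
$$\delta_s=O_{\ell+1}(\varrho),\qquad\delta_s=h\sum_ja_{sj}\,v\circ Y_j+O_{\ell+1}(\varepsilon\varrho).\tag{16}$$

Let $p=(Y_s)_\#\rho$ and $\tilde p=(\tilde Y_s)_\#\rho=(\rho\circ\tilde Y_s^{-1})\det(\tilde Y_s^{-1})'$. Lemma 2.4, applied to $\tilde F$ at level $\ell+2$, gives $\tilde p=\rho+O_{\ell+2}(\omega)$. Both $p(Y_s)\det Y_s'$ and $\tilde p(\tilde Y_s)\det\tilde Y_s'$ equal $\rho$, so
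$$(p-\tilde p)(Y_s)\det Y_s'=\tilde p(Y_s-\delta_s)\det(Y_s'-\delta_s')-\tilde p(Y_s)\det Y_s'.\tag{17}$$
Taylor's formula gives
$$\begin{aligned}\tilde p(Y_s-\delta_s)&=\tilde p(Y_s)-\nabla\tilde p(Y_s)\cdot\delta_s+O_\ell(\varrho^2),\\\det(Y_s'-\delta_s')&=\det Y_s'-\operatorname{div}\delta_s+O_\ell(\varepsilon\varrho).\end{aligned}$$
The right-hand side of (17) therefore equals
$$-\nabla\rho(Y_s)\cdot\delta_s-\rho(Y_s)\operatorname{div}\delta_s+O_\ell(\omega\varrho).$$

We now insert (16). By Lemma 2.4,
$$\operatorname{div}(v\circ Y_j)=(\operatorname{div}v)\circ Y_j+O_\ell(\varepsilon\|v\|_{\ell+1}),$$
and replacing $Y_s$ by $Y_j$ in $\rho(Y_s)$ or $\nabla\rho(Y_s)$ costs $O_\ell(\omega)$. So the right-hand side of (17) is
$$-h\sum_ja_{sj}\operatorname{div}(\rho v)\circ Y_j+O_\ell(\omega\varrho).$$
Dividing by $\det Y_s'=1+O_\ell(\varepsilon)$, composing with $Y_s^{-1}$ and taking expectations, we find
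$$\mathbb E(p-\tilde p)=-h\sum_ja_{sj}\,\mathbb E\big(\operatorname{div}(\rho v)\circ Z_j\big)+O_\ell(\varrho\,\mathbb E\omega).$$
Since $D_F-D_{\tilde F}=h\gamma v$ and $D_F-\mathrm{id}=O_{\ell+1}(h)$, the same two Taylor formulas give
$$(\rho\circ D_F)\det D_F'-(\rho\circ D_{\tilde F})\det D_{\tilde F}'=h\gamma\operatorname{div}(\rho v)+O_\ell(h\varrho).$$
Subtracting the last two identities proves the lemma, because $\mathbb E\omega\to0$. $\square$

*Proof of Lemma 3.4.* **Case (A).** Take $N=b_s^{-1}I$, and write $\ell=k+\alpha$. For a multi-index $\beta$ of length $k$, the difference $\partial^\beta(w\circ Z_j)-(\partial^\beta w)\circ Z_j$ is a sum of products. Each product contains a derivative of $w$ of order between $1$ and $k$, and a factor that is an entry of $Z_j'-I$ or of one of its derivatives. Lemma 2.4 thus gives $|w\circ Z_j|_\ell\le(1+C\varepsilon)|w|_\ell$. Any $\kappa$ with $b_s^{-1}\sum_{j<s}|b_j|<\kappa<1$ is therefore admissible.

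**Case (B).** Let $\psi$ be smooth on $[0,\infty)$, and suppose that $\psi-\psi(\infty)$ and all its derivatives decay exponentially. Both $\chi$ and $1/\chi$ are of this kind, by (7) and since $\chi(\infty)=b_s\ne0$. Define
$$K_\psi w(y)=\psi(\infty)w(y)+\int_{\mathbb R^d}k_\psi(y,z)\,w(y+\sqrt hz)\,dz,$$
where the kernel is determined by
$$\int_{\mathbb R^d} k_\psi(y,z)e^{i\eta\cdot z}dz=\psi\big(\tfrac12|g(y)^T\eta|^2\big)-\psi(\infty).$$
By ellipticity, $k_\psi(y,\cdot)$ is a Schwartz function that depends smoothly on $y$. So $K_\psi$ is bounded on each $C^n$ uniformly in $h$, and $K_\psi1=\psi(0)$.

In the product $K_\psi K_{\tilde\psi}$, replace $k_{\tilde\psi}(y+\sqrt hz,\cdot)$ by $k_{\tilde\psi}(y,\cdot)$. This changes that kernel by at most $C\sqrt h|z|$ in $L^1$, and turns the product into $K_{\psi\tilde\psi}$. Hence
$$\|K_\psi K_{\tilde\psi}-K_{\psi\tilde\psi}\|_{C^0\to C^0}\le C\sqrt h .\tag{18}$$
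Set $N=K_{1/\chi}$. By (18), $K_\chi N$ is invertible on $C^0$ for small $h$, so $N$ is injective. As $N1=1$, the function $Nw$ is constant only if $w$ is.

Next we compare $M_F$ with $K_\chi$. Let $\zeta\sim\mathcal N(0,I_m)$ and $U_j=(Z_j(y)-y)/\sqrt h$. Then
$$K_\chi w(y)=\sum_jb_j\,\mathbb E\,w\big(y+\sqrt h\,|c_j-c_s|\,g(y)\zeta\big),\qquad M_Fw(y)=\sum_jb_j\,\mathbb E\,w(y+\sqrt h\,U_j).$$
Subtracting the last stage equation from the others gives
$$U_j=\sqrt h\sum_l(a_{jl}-a_{sl})F(y+\sqrt hU_l)+(\Gamma_j-\Gamma_s)(y+\sqrt hU_1,\dots,y+\sqrt hU_s,\sqrt h,\xi).$$
For $\xi$ in a fixed ball and small $h$, this system is a contraction with constant $O(\sqrt h)$. Its solution $U_j$ converges, together with its $\xi$-derivative, to the linear map
$$L_j\xi=g(y)\sum_l(c_{jl}-c_{sl})\xi^l.$$
The convergence is uniform in $y$ and for $F$ bounded in $C^1$. If $j<s$ and $b_j\ne0$, then $L_j$ is onto.

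We use the following elementary fact. If $\Phi_n\to L$ in $C^1_{\rm loc}$, where $L$ is linear and onto, and if $\xi$ is standard Gaussian, then $\Phi_n(\xi)\to L\xi$ in total variation. To see this, complete $L$ to an isomorphism $(L,L^\perp)$. On any ball, $(\Phi_n,L^\perp)$ is eventually injective and its Jacobian converges. The change of variables formula and Scheffé's lemma give convergence of the joint laws, and one then projects.

Apply this fact along arbitrary sequences $h_n\to0$, $y_n\to y$ and $F_n$, and recall that the law of $\xi$ tends to the Gaussian law in total variation. The terms $j=s$ of $M_F$ and $K_\chi$ coincide, so we obtain
$$\|M_F-K_\chi\|_{C^0\to C^0}\le\varepsilon.$$
With (18), the operator $I-NM_F$ has norm at most $\varepsilon$ on $C^0$. It is uniformly bounded on $C^n$ for $n=\lceil\ell\rceil$, by Lemma 2.4. Since $C^\ell$ is the real interpolation space $(C^0,C^n)_{\ell/n,\infty}$ [22], its norm on $C^\ell$ is at most $C\varepsilon^{1-\ell/n}$. It annihilates constants, so the required bound holds with $\kappa=\frac12$.

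Finally, the same argument applied to $(Y_i-x)/\sqrt h$ shows that, given $X_0=x$, the law of $(X_1-x)/\sqrt h$ tends in total variation to $\mathcal N(0,gg^T(x))$. This is uniform in $x$ and for $F$ bounded in $C^1$. The overlap of $\mathcal N(0,gg^T(x))$ and $\mathcal N(z,gg^T(x'))$ is bounded below for $x,x'\in\mathbb T^d$ and $|z|\le1$. This proves the last assertion. $\square$

*Proof of Proposition 5.1.* The transition kernel depends on $g$ only through $gg^T$, so we may replace $g$ by $(gg^T)^{1/2}$. Let $G$ be the standard Gaussian density on $\mathbb R^d$. Let $\vartheta$ be a smooth even function with values in $[0,1]$, equal to $1$ near $0$ and supported in the unit ball. Write
$$G=(1-\delta)G_1+G_2,\qquad G_2(\xi)=G(\xi)\Big(1-\vartheta\Big(\frac{\xi}{\log(1/h)}\Big)\Big),\qquad\delta=\int G_2 .$$
The number $\delta$ and all Schwartz seminorms of $G_2$ are $O(h^n)$ for every $n$.

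The probability density $G_1$ is supported in $|\xi|\le\log(1/h)$. The $\theta$-method with increments of density $G_1$ has the same operators $A_j$ as the Gaussian one, and it satisfies Assumption 2.2. It satisfies (B) with $\chi(t)=\theta+(1-\theta)e^{-t}$. Let $R_1$, $M_F$ and $N$ be the objects associated with this truncated method.

The residual $R(F)=\rho^+-\rho$ of the Gaussian method is
$$R(F)=(1-\delta)R_1(F)-\delta\rho+\det(I-\theta hF')\;Q_F\circ(\mathrm{id}-\theta hF),\tag{19}$$
where
$$Q_F(z)=\int_{\mathbb R^d}\frac{\rho(x)}{h^{d/2}\det g(x)}\,G_2\Big(g(x)^{-1}\frac{z-x-(1-\theta)hF(x)}{\sqrt h}\Big)\,dx .$$
Differentiation under the integral gives, for bounded $F,\tilde F$ and all $k,n$,
$$\|Q_F\|_k\le C_{k,n}h^n,\qquad\|Q_F-Q_{\tilde F}\|_k\le C_{k,n}h^n\|F-\tilde F\|_0.$$
Consider the last term of (19) as a map from a bounded subset of $C^{\ell+1}$ to $C^\ell$. Its size and its Lipschitz constant are then $O(h^n)$ for every $n$. Hence $R$ satisfies the estimates of Lemmas 3.2 and 3.3, with the operator $M_F$ of the truncated method. The proof of the equivalence in Theorem 3.5 and the construction in Theorem 3.6 now apply unchanged. Ergodicity follows from Doeblin's condition, since the transition density is continuous and positive on $\mathbb T^d\times\mathbb T^d$.

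It remains to prove smoothness. The drift constructed has the form $f_h=F_h+\rho^{-1}\nabla u$ with $u\in C^3$. Let $\bar Q$ be defined like $Q_{f_h}$, with $G$ in place of $G_2$. It is a positive $C^\infty$ function, and invariance reads
$$\det(I-\theta hf_h'(y))\;\bar Q(y-\theta hf_h(y))=\rho(y).$$
With $\bar Q$ regarded as given, this is a second order equation for $u$ with smooth data. Its derivative with respect to $\nabla^2u$ is the symmetric part of $-\theta h\rho^{-1}\bar Q\operatorname{cof}(I-\theta hf_h')$, which is negative definite for small $h$. A $C^2$ solution of a smooth equation that is elliptic at this solution is $C^\infty$ [11, Lemma 17.16]. Thus $u$ and $f_h$ are smooth. $\square$
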